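# A MARTINGALE COUPLING FOR THE TIME-CHANGED EMPIRICAL PROCESS AND GAUSSIAN TAIL BOUNDS FOR CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ be the uniform empirical process, and let $\beta_n$ be the continuous process obtained by plotting it against $(2t+F_n(t))/3$ instead of $t$. We construct a Brownian bridge $B$ whose conditional expectation given the sample is almost surely within $Cn^{-1/2}$ of $\beta_n$ in the uniform norm. Consequently $P(T(\beta_n)>y+Cn^{-1/2})\le eP(T(B)>y)$ for all $n$, all $y$ and all convex 1-Lipschitz $T$. Rearrangement-invariant norms are unaffected by the time change, and for all of them the tail of $\alpha_n$ is at most an absolute constant times the tail of $B$. For a class of weighted sublinear functionals, $\beta_n$ has Gaussian logarithmic tail asymptotics in the whole zone $y=o(\sqrt n)$, even for the weights $(s(1-s))^\gamma$, $0<\gamma<1/2$. The order $n^{-1/2}$ in the coupling is optimal, and the proportion $2:1$ cannot be changed.

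*Key words and phrases.* Empirical process, convex order, strong approximation, Dvoretzky–Kiefer–Wolfowitz inequality, large deviations, moderately large deviations.

## 1. Introduction and summary

Consider independent uniform $(0,1)$ variables $U_1,\dots,U_n$, with order statistics $U_{(i)}$ and empirical distribution function $F_n$, and put

$$\alpha_n(t)=\sqrt n\,(F_n(t)-t),\qquad 0\le t\le 1.$$

We write $B$ for a Brownian bridge and $\|\cdot\|$ for the uniform norm. The letter $C$ denotes absolute constants, not always the same.

Our question is when the limiting tail $P(T(B)>y)$ of a functional $T$ bounds its finite-sample tail for all $n$ and $y$. Inglot and Ledwina (1990, 1993) compared the two tails for functionals that are Lipschitz in a weighted uniform norm and satisfy

$$\log P(T(B)\ge y)=-\frac a2y^2(1+o(1)),\qquad y\to\infty. \tag{1.1}$$

Their tool was the coupling of Komlós, Major and Tusnády (KMT) (1975), under which

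$$P\big(\sqrt n\,\|\alpha_n-B\|>C\log n+z\big)\le Ce^{-z/C},\qquad z>0. \tag{1.2}$$

This method has two limitations. First, $z$ must be of order $y^2$, which costs a factor $\exp\{O(y^3/\sqrt n)\}$ in the tail. At $y=x\sqrt n$ the Gaussian exponent is therefore recovered only as $x\to0$. Second, the weight is restricted. If $1/w(t)$ grows faster than $\log(1/t)$, the weighted supremum has large deviation rate zero [Groeneboom and Shorack (1981)]. For power weights, Proposition 2.5 of Inglot and Ledwina (1993) reaches only $y=O(\sqrt{\log n})$.

For the uniform norm itself there is no loss, by the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) with the constant of Massart (1990):

$$P(\|\alpha_n\|>y)\le 2e^{-2y^2},\qquad y>0. \tag{1.3}$$

General methods do not give this accuracy. Talagrand's inequality in the form of Bousquet (2002) is centered at the mean and contains a Bernstein correction, so it misses the Gaussian tail by an unbounded factor. The variance-dependent form of (1.3) due to Bartl and Mendelson (2023) has an unspecified constant in the exponent. Van Handel (2025) showed that every subgaussian vector is dominated in convex order by a constant multiple of a Gaussian vector, but the multiple again changes the exponent.

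We show that, for convex functionals, one change of time removes both limitations from the upper bound. Set

$$H_n(t)=\tfrac23t+\tfrac13F_n(t).$$

Define $\beta_n$ by $\beta_n(H_n(t))=\alpha_n(t)$, interpolating linearly across the $n$ gaps in the range of $H_n$. Thus $\beta_n$ is continuous, with slope $3\sqrt n$ on the gaps and $-\frac32\sqrt n$ elsewhere. Our main result, Theorem 4.1, gives a Brownian bridge such that

$$\big\|\beta_n-E(B\mid U_1,\dots,U_n)\big\|\le C/\sqrt n\qquad\text{almost surely.} \tag{1.4}$$

In contrast to (1.2), there is no logarithm and no exceptional event. The price is the conditional expectation, which is why we need convexity and why our finite-sample bounds are one-sided. For every convex $T$ that is 1-Lipschitz in the uniform norm, (1.4) leads to

$$P\big(T(\beta_n)>y+C/\sqrt n\big)\le e\,P(T(B)>y)\qquad\text{for all }n\text{ and }y. \tag{1.5}$$

For every rearrangement-invariant norm $T$, both the time change and the shift can be removed:

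$$P(T(\alpha_n)>y)\le C\,P(T(B)>y)\qquad\text{for all }n\text{ and }y. \tag{1.6}$$

Our proofs do not give numerically useful values of the constants.

The dyadic scheme behind (1.4) comes from KMT. The fraction $1/3$ is familiar at a single point, from Bernstein's inequality and from the binomial bound in Massart (1990). Combining martingale couplings step by step is also a known device [see, e.g., Davis and Power (2026)]. The new ingredient is a replacement for the quantile coupling of KMT. At scale $m$ its error in conditional mean is a negative power of $m$, uniformly over all outcomes, so the errors are summable over the scales.

Section 2 states the consequences of the coupling. Section 3 contains a Gaussian inequality and the one-step construction. Theorem 4.1 is proved in Section 4, and Propositions 2.1–2.4 in Section 5.

## 2. Tail bounds, large deviations and moderately large deviations

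Let $\mathcal C$ be the space of continuous functions on $[0,1]$ vanishing at 0 and 1, with the uniform norm. We consider weights $w$ and functionals $T$ subject to the following conditions.

CONDITION 1. $w$ is positive and continuous on $(0,1)$, and $w(s)/\sqrt{s(1-s)}\to\infty$ as $s\to0$ and as $s\to1$.

CONDITION 2. $T:\mathcal C\to(-\infty,\infty]$ is convex and lower semicontinuous.

CONDITION 3. $T(x)\le T(x')+\sup_{0<s<1}|x(s)-x'(s)|/w(s)$ for all $x,x'\in\mathcal C$.

Let $C_*$ be the absolute constant of Theorem 4.1, and set

$$\varepsilon_n(s)=\min\{n^{-1/2},\,n^{1/2}s(1-s)\},\qquad \delta_n=\sup_{0<s<1}\varepsilon_n(s)/w(s).$$

REMARK 2.1. Since $\varepsilon_n(s)\le\min\{n^{-1/2},\sqrt{s(1-s)}\}$, Condition 1 gives $\delta_n\to0$. For $w=(s(1-s))^\gamma$ with $0\le\gamma<1/2$ we have $\delta_n\le n^{\gamma-1/2}$. Every weight $h(s(1-s))$ admitted by Inglot and Ledwina (1993) satisfies Condition 1, because $t/h^2(t)\le\int_0^th^{-2}\to0$.

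PROPOSITION 2.1. *Let $n\ge1$ and let $K\subset\mathcal C$ be closed and convex. With probability at least $1-eP(B\notin K)$ there is an $x\in K$ such that $|\beta_n-x|\le C_*\varepsilon_n$ on $[0,1]$. In particular, under Conditions 1–3,*

$$P\big(T(\beta_n)>y+C_*\delta_n\big)\le e\,P(T(B)>y)\qquad\text{for all real }y. \tag{2.1}$$

REMARK 2.2. Let $g_-,g_+$ be any functions with $P(g_-\le B\le g_+\text{ on }[0,1])\ge1-u$. Then, with probability at least $1-eu$,

$$g_-(H_n(t))-C_*/\sqrt n\le\alpha_n(t)\le g_+(H_n(t))+C_*/\sqrt n\qquad\text{for all }t.$$

No regularity of the boundaries is needed, and $u$ may be arbitrarily small.

Call $T$ *sublinear* if it is subadditive and positively homogeneous, and in that case put

$$\sigma=\sup\Big\{T(h):h\in\mathcal C\text{ absolutely continuous},\ \int_0^1h'^2\le1\Big\}.$$

If $T(B)$ is finite a.s. and $\sigma>0$, then (1.1) holds with $a=\sigma^{-2}$ [Borell (1975)]. Call a functional on $D[0,1]$ *invariant* if $T(x)$ depends only on the distribution of $x$ under Lebesgue measure.

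PROPOSITION 2.2. *Let $T:D[0,1]\to\mathbb R$ be sublinear, invariant and 1-Lipschitz in the uniform norm, with $\sigma>0$. Then, for all $n\ge1$ and all real $y$,*

$$P(T(\alpha_n)>y)\le e^{C/\sigma^2}\,P(T(B)>y). \tag{2.2}$$

*In particular, (1.6) holds with one absolute constant for all rearrangement-invariant Banach function norms on $[0,1]$.*

REMARK 2.3. This covers all $L^p$ norms, $1\le p\le\infty$, all Orlicz and Lorentz norms, and the Kuiper and Watson statistics. For every $T$ as in Proposition 2.2 we obtain

$$\limsup_{n\to\infty}n^{-1}\log P(T(\alpha_n)\ge x\sqrt n)\le-ax^2/2\qquad\text{for every }x>0.$$

So for these functionals the leading term of the Inglot–Ledwina expansion at $x=0$ is a global bound.

PROPOSITION 2.3. *Assume Conditions 1–3. Let $T$ be sublinear, with $T(B)$ finite a.s. and $\sigma>0$, and put $a=\sigma^{-2}$. For every sequence $y_n\to\infty$,*

$$\limsup_{n\to\infty}y_n^{-2}\log P(T(\beta_n)\ge y_n)\le-a/2. \tag{2.3}$$

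*If also $y_n=o(\sqrt n)$, the limit exists and equals $-a/2$.*

REMARK 2.4. This is false with $\alpha_n$ in place of $\beta_n$. Take $T(x)=\sup|x|/w$ with $w=(s(1-s))^\gamma$, $0<\gamma<1/2$. For $y\ge1$, the event $U_{(1)}\le(2y\sqrt n)^{-1/\gamma}$ forces $T(\alpha_n)\ge y$. Hence (2.3) fails for $\alpha_n$ whenever $y_n^2/\log n\to\infty$.

For $0\le\lambda<1$, define $\beta_n^\lambda$ in the same way as $\beta_n$, using $(1-\lambda)t+\lambda F_n(t)$ in place of $H_n(t)$. Thus $\beta_n^0=\alpha_n$.

PROPOSITION 2.4. (i) *We have $\sqrt n\,E\beta_n(1/(3n))\to3e^{-1/2}-2\ne0$. Hence the right-hand side of (1.4) cannot be replaced by $o(n^{-1/2})$.*

(ii) *If $\lambda\ne1/3$, there are $s\in(0,1)$ and $x>0$ such that*

$$\liminf_{n\to\infty}n^{-1}\log P(\beta_n^\lambda(s)\ge x\sqrt n)>-\frac{x^2}{2s(1-s)}.$$

*Hence (1.5) fails for $\beta_n^\lambda$, even with a shift $o(\sqrt n)$ and a factor $e^{o(n)}$.*

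## 3. Inequalities for the Brownian bridge and for one dyadic step

We begin with an auxiliary multivariate form of Kemperman's tail comparison. For the one-dimensional result see Shorack and Wellner [(1986), page 797] and Pinelis (1998). We use Grünbaum's inequality in the following form: a real random variable with a log-concave density exceeds its mean with probability at least $1/e$ [see Lovász and Vempala (2007)].

PROPOSITION 3.1. *For every $\sigma$-field $\mathcal U$ and every closed convex $K\subset\mathcal C$,*

$$P(E(B\mid\mathcal U)\notin K)\le e\,P(B\notin K).$$

PROOF. The set $K$ is a countable intersection of closed half-spaces, and by monotone convergence it suffices to treat finitely many. So let $Z$ be a finite-dimensional standard normal vector, let $\bar Z=E(Z\mid\mathcal U)$, and let $f_1,\dots,f_N$ be affine. We must show

$$P(\max_if_i(\bar Z)>0)\le eP(\max_if_i(Z)>0).$$

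We may assume that no $f_i$ is constant or a positive multiple of another.

For $\delta>0$ and $u\in[\delta,\infty)^N$, put $\Psi_u=\max\{0,1+u_1f_1,\dots,1+u_Nf_N\}$. The function $u\mapsto E\Psi_u(Z)$ is continuous and tends to infinity with $|u|$. Let $u$ minimize it.

The sets $S_i=\{\Psi_u=1+u_if_i\}$ are convex, and ties in the maximum have probability zero. The $i$th partial derivative of $E\Psi_u(Z)$ is therefore $E(f_i(Z);Z\in S_i)$. It is nonnegative, and it vanishes unless $u_i=\delta$.

If $P(Z\in S_i)>0$, the law of $f_i(Z)$ given $Z\in S_i$ is log-concave by Prékopa's theorem, and it has nonnegative mean. Hence $P(Z\in S_i)\le eP(Z\in S_i,\ f_i(Z)>0)$. By the inequalities of Markov and Jensen,

$$
\begin{aligned}
P(\max_if_i(\bar Z)>0)&\le E\Psi_u(Z)=\sum_iP(Z\in S_i)+\sum_iu_iE(f_i(Z);Z\in S_i)\\
&\le eP(\max_if_i(Z)>0)+\delta\sum_iE|f_i(Z)|.
\end{aligned}
$$

Now let $\delta\to0$. □

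Next we describe $\beta_n$ by the hard-rod model of Tonks (1936). Put $L=3n$, and call the unit intervals $[2nU_{(i)}+i-1,\ 2nU_{(i)}+i]$ *rods*. Let $Y(r)$ be the length of the part of $[0,r]$ covered by rods. Since $Y(LH_n(t))=nF_n(t)$,

$$Y(r)-\frac r3=\frac{2\sqrt n}3\,\beta_n(r/L),\qquad0\le r\le L. \tag{3.1}$$

The rods are uniformly distributed over all ordered nonoverlapping placements in $[0,L]$. The placements of $k$ rods in an interval of length $x\ge k$ have volume

$$Z_k(x)=(x-k)^k/k!.$$

If a rod covers $r$, let $\theta^-(r)$ and $\theta^+(r)$ be the lengths of its parts to the left and right of $r$. Otherwise set both to 0. For fixed $r$ these are a.s. functions of $Y(r)$, since $\theta^-(r)$ is its fractional part.

For an interval $J=[l,r)$ of length $|J|>2$, define its *box* $J^\circ=[l+\theta^+(l),\ r-\theta^-(r)]$. Let $\rho_J$ be the number of rods in the box divided by $|J^\circ|$; then $\rho_J<1$ a.s. Because the law of the rods is uniform, we have the following Markov property.

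**(M)** Given the values of $Y$ at the points of a fixed partition into such intervals, the placements in the different boxes are independent and uniform.

Put $g(\theta,\rho)=(1-\rho)(\theta-\rho/2)$. On $[0,1]^2$ we have $|g|\le1$ and $|\partial g/\partial\rho|\le3/2$. Let $M_J$ be the affine function with

$$M_J(l)=Y(l)+g(\theta^+(l),\rho_J),\qquad M_J(r)=Y(r)-g(\theta^-(r),\rho_J). \tag{3.2}$$

Without the term $\rho/2$ in $g$, this would be the chord $\bar Y_J$, the affine function equal to $Y$ at the two ends of $J^\circ$. The functions $M_J$ and $\bar Y_J$ agree at the midpoint of $J$. The extra term removes a bias of order one from each dyadic step.

Fix $I=[l,r)$, with length $m$, midpoint $c$ and halves $I_1=[l,c)$, $I_2=[c,r)$. Let $\Lambda_I$ be the tent function of height 1 supported on $I$. Put

$$e_{I,0}=\Lambda_I,\quad e_{I,1}=\Lambda_I(1_{I_2}-1_{I_1}),\quad e_{I,2}=(1-\Lambda_I)1_{I_1},\quad e_{I,3}=(1-\Lambda_I)1_{I_2}.$$

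There is a unique vector $V_I=(V_{I,0},\dots,V_{I,3})$, determined by $Y(l),Y(c),Y(r)$, such that

$$M_{I_1}1_{I_1}+M_{I_2}1_{I_2}-M_I1_I=\sum_{i=0}^3V_{I,i}\,e_{I,i}. \tag{3.3}$$

Let $\Gamma_{m,\tau}$ be the centered normal law on $\mathbb R^4$ with covariance $\operatorname{diag}(\tau^2,1,\log^{-2}m,\log^{-2}m)$, and set

$$\tau_m^2=m/27-\log^3m.$$

On $\mathbb R^4$, $|\cdot|$ denotes the maximum norm.

PROPOSITION 3.2. *There is an absolute constant $m_0$ with the following property. If $m\ge m_0$, one can generate a vector $G_I$ from $Y(l),Y(c),Y(r)$ and independent auxiliary randomness so that its conditional law given $Y(l),Y(r)$ is $\Gamma_{m,\tau_m}$, and*

$$\big|E(G_I\mid Y(l),Y(c),Y(r))-V_I\big|\le Cm^{-1/100}\qquad\text{a.s.} \tag{3.4}$$

PROOF. We condition on $Y(l),Y(r)$ throughout, and write $E'$ for expectation given also $Y(c)$. All $O(\cdot)$ terms have absolute constants, and $m$ exceeds a sufficiently large absolute constant. Put

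$$\epsilon=m^{-1/100},\qquad p=m^{-9/10},\qquad \kappa=\sqrt{\pi/2}.$$

Let $I^\circ$ have length $\ell$ and contain $b$ rods, and put $\rho=b/\ell$. For $i=1,2$, let $I_i^\circ$ have length $x_i\in[m/2-2,m/2]$ and contain $k_i$ rods, and put $\rho_i=k_i/x_i$. Write

$$\theta^\pm=\theta^\pm(c),\qquad\iota=\theta^-+\theta^+\in\{0,1\},\qquad\zeta=Y(c)-\bar Y_I(c).$$

Evaluating (3.3) at $c-$, $c$, $l$ and $r-$ gives, for $V=V_I$,

$$
\begin{aligned}
V_0-V_1&=\zeta-g(\theta^-,\rho_1),& V_2&=g(\theta^+(l),\rho_1)-g(\theta^+(l),\rho),\\
V_0+V_1&=\zeta+g(\theta^+,\rho_2),& V_3&=g(\theta^-(r),\rho)-g(\theta^-(r),\rho_2).
\end{aligned}
$$

Replacing $\rho_1,\rho_2$ by $\rho$ turns $V$ into $V^*=(\xi,\eta,0,0)$, where

$$\xi=\zeta+\tfrac12(1-\rho)(\theta^+-\theta^-),\qquad\eta=\tfrac12(1-\rho)(\iota-\rho).$$

Here $|\xi|\le m$ and $|\eta|\le1/2$. Moreover,

$$|V-V^*|\le\tfrac32\max_i|\rho_i-\rho|\le\tfrac32. \tag{3.5}$$

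The function $Y-\bar Y_I$ vanishes at both ends of $I^\circ$ and has slope $1-\rho$ on rods. Its increments over the two smaller boxes, $d_i=k_i-\rho x_i=x_i(\rho_i-\rho)$, are therefore

$$d_1=\xi-\tfrac12(1-\rho)\iota,\qquad d_2=-\xi-\tfrac12(1-\rho)\iota. \tag{3.6}$$

*Step 1: A reduction.* We claim that it suffices to find a number $\tau\in[1,\tau_m]$, an event $A\subset\{|\xi|\le m^{4/5}\}$ determined by $Y(c)$, and a randomized vector $W$ defined on $A$, such that

$$|E'W-V|\le C\epsilon\ \text{ on }A,\qquad P(A,\,W\in\cdot\,)\le(1+p)\Gamma_{m,\tau}, \tag{3.7}$$

$$P(A^c,\ |\xi-z_0|\le2)\le\exp\Big\{-\frac{z_0^2}{2\tau^2}-\log^3m\Big\}\qquad\text{for all real }z_0. \tag{3.8}$$

Given these, define $W$ on $A^c$ as $V$ plus an independent uniform vector in $[-\frac12,\frac12]^4$. By (3.5), the density of $P(A^c,W\in\cdot\,)$ at $z=(z_0,\dots,z_3)$ is at most the left-hand side of (3.8), and it vanishes unless $|z_1|,|z_2|,|z_3|\le3$. At such points the density of $\Gamma_{m,\tau}$ is at least $\exp\{-z_0^2/(2\tau^2)-C\log^2m\}$. Thus

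$$P(A^c,W\in\cdot\,)\le p\,\Gamma_{m,\tau},$$

and in particular $P(A^c)\le p$. Since $(1-2p)(1+p)+p\le1$, the measure

$$\nu=\Gamma_{m,\tau}-(1-2p)P(A,W\in\cdot\,)-P(A^c,W\in\cdot\,)$$

satisfies $0\le\nu\le\Gamma_{m,\tau}$. Its mass is $2pP(A)$.

On $A^c$, set $G=W$. On $A$, toss an independent coin: with probability $1-2p$ set $G=W$, and otherwise draw $G$ from the normalization of $\nu$. Then $G$ has law $\Gamma_{m,\tau}$. On $A^c$ we have $E'G=V$. On $A$,

$$E'G-E'W=-2pE'W+\frac1{P(A)}\int z\,\nu(dz).$$

The first term is $O(pm^{4/5})=O(m^{-1/10})$. By Hölder's inequality with exponents $4/3$ and $4$, the second is $O(p^{3/4}\sqrt m)=O(m^{-7/40})$. Adding an independent $N(0,\tau_m^2-\tau^2)$ variable to $G_0$ gives the required $G_I$.

*Step 2: The case $\rho(1-\rho)\ge\epsilon$.* Put

$$\chi=\rho(1-\rho)^2,\qquad\tau^2=\chi m/4-\log^3m,\qquad R=\chi^{-2}\log^3m,\qquad A=\{|\xi|\le m^{4/5}\}.$$

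We have $\epsilon^2\le\chi\le4/27$. Hence $1\le\tau\le\tau_m$, $\tau^2\ge\chi m/8$ and $R^2/m=o(p)$. The maximum $4/27$ is attained at $\rho=1/3$, the overall density of the rods. This is the reason for the proportion $2:1$.

With respect to counting measure in $k_1$, and a unit mass at 0 plus Lebesgue measure on $(0,1)$ in $\theta^-$, the pair $(k_1,\theta^-)$ has density

$$q=Z_{k_1}(x_1)Z_{k_2}(x_2)/Z_b(\ell).$$

For fixed $\theta^-$, the variable $\xi$ equals $k_1$ plus a constant.

Let $f(u)=u\log\{(1-u)/u\}+u$, with $f(0)=0$, so that $(x-k)^k(e/k)^k=e^{xf(k/x)}$. Put

$$\psi(h)=f(\rho)+f'(\rho)h-f(\rho+h),\qquad\Delta=\sum_{i=1}^2x_i\psi(d_i/x_i).$$

We have $x_1+x_2=\ell-\iota$, $d_1+d_2=-(1-\rho)\iota$ and $f(\rho)+(1-\rho)f'(\rho)=\log\{(1-\rho)/\rho\}$. Therefore

$$x_1f(\rho_1)+x_2f(\rho_2)-\ell f(\rho)=\iota\log\frac\rho{1-\rho}-\Delta.$$

Stirling's bounds now give

$$q\le\Big(\frac\rho{1-\rho}\Big)^\iota\Big(\frac b{2\pi k_1k_2}\Big)^{1/2}e^{1/(12b)-\Delta}\quad\text{if }k_1,k_2\ge1,\qquad q\le me^{-\Delta}\quad\text{always}. \tag{3.9}$$

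The second bound uses $k!\ge(k/e)^k$ and $\rho/(1-\rho)\le1/\epsilon$.

To estimate $\Delta$, note that

$$-f''(u)=\frac1{u(1-u)^2}=\frac1u+\frac1{1-u}+\frac1{(1-u)^2}.$$

Thus $\psi''(0)=1/\chi$, $|\psi'''(0)|\le\chi^{-2}$, and $\psi''''\ge32$ everywhere. On the whole domain of $\psi$,

$$\psi(h)\ge\frac{h^2}{2\chi}+\frac{\psi'''(0)}6h^3+h^4.$$

By (3.6) and $m/2-2\le x_i\le m/2$,

$$\sum_i\frac{d_i^2}{x_i}\ge\frac{4\xi^2}m,\qquad\sum_i\frac{d_i^3}{x_i^2}=O\Big(\frac{\xi^2+1}{m^2}\Big),\qquad\sum_i\frac{d_i^4}{x_i^3}\ge\frac{16\xi^4}{m^3}.$$

In the middle sum the terms in $\xi^3$ cancel up to $O(|\xi|^3/m^3)$. Since also $\tau^{-2}-4/(\chi m)=O(R/m^2)$, we obtain

$$\Delta\ge\frac{\xi^2}{2\tau^2}+\frac{16\xi^4}{m^3}-\frac{CR(\xi^2+1)}{m^2}. \tag{3.10}$$

On $A^c$ this gives $\Delta\ge\xi^2/(2\tau^2)+15m^{1/5}$. If $|\xi-z_0|\le2$, then $|\xi^2-z_0^2|/\tau^2=O(m^{1/50})$. For each $\theta^-$, at most five values of $k_1$ satisfy $|\xi-z_0|\le2$. So (3.8) follows from the second bound in (3.9).

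On $A$ we have $k_1=\rho m/2+\xi+O(1)$, $k_2=\rho m/2-\xi+O(1)$ and $b=\rho m+O(1)$, with $\rho m\ge m^{99/100}$. Hence

$$\Big(\frac b{k_1k_2}\Big)^{1/2}e^{1/(12b)}\le\frac{1-\rho}\tau\exp\Big\{\frac{CR}m+\frac{CR\xi^2}{m^2}\Big\}.$$

Write $\pi_0=1-\rho$ and $\pi_1=\rho$, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. If $|z_0-\xi|\le1$, then

$$\varphi_\tau(\xi)\le\varphi_\tau(z_0)e^{-z_0(\xi-z_0)/\tau^2},\qquad z_0^2/\tau^4\le CR(\xi^2+1)/m^2.$$

Moreover, for every $\xi$,

$$\frac{CR}m+\frac{CR\xi^2}{m^2}-\frac{16\xi^4}{m^3}\le O(R^2/m)=o(p).$$

Combining these estimates with (3.9) and (3.10), we find that on $A$, for $|z_0-\xi|\le1$,

$$q\le(1+p)\,\pi_\iota\,\varphi_\tau(z_0)\exp\Big\{-\frac{z_0(\xi-z_0)}{\tau^2}-\frac{z_0^2}{8\tau^4}\Big\}. \tag{3.11}$$

On $A$, given $Y(c)$, choose the coordinates of $W$ independently. Let $W_0$ and $W_1$ have the densities

$$(1-|z_0-\xi|)_+\qquad\text{and}\qquad\varphi_1(z_1)(1+\kappa\eta\operatorname{sgn}z_1),$$

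and let $W_2,W_3$ be $N(0,\log^{-2}m)$. The second density is nonnegative because $\kappa|\eta|<1$. Then $E'W=V^*$, which is within $O(m^{-1/5})$ of $V$ by (3.5) and (3.6).

Fix $\theta^-$ and $z_0$. As $\xi$ runs over a translate of $\mathbb Z$, the numbers $(1-|z_0-\xi|)_+$ form a probability distribution with mean $z_0$, supported in an interval of length 1. Hoeffding's lemma gives

$$\sum_\xi(1-|z_0-\xi|)_+\,e^{-z_0(\xi-z_0)/\tau^2}\le e^{z_0^2/(8\tau^4)}.$$

So by (3.11), the density of $P(A,W\in\cdot\,)$ with respect to $\Gamma_{m,\tau}$ is at most

$$(1+p)\sum_{\iota=0}^1\pi_\iota\Big(1+\frac\kappa2(1-\rho)(\iota-\rho)\operatorname{sgn}z_1\Big)=1+p.$$

This proves (3.7).

*Step 3: The case $\rho(1-\rho)<\epsilon$.* Take $\tau=\tau_m$ and $A=\{|\xi|\le\epsilon^{1/4}\sqrt m\}$. Now $\min(\rho,1-\rho)\le2\epsilon$. Since $\rho_i\le3\rho$ and $1-\rho_i\le3(1-\rho)$, (3.5) gives $|V-V^*|=O(\epsilon)$. We claim that

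$$P(|\zeta|>u)\le2e^{-2u^2/(\epsilon m)}\quad(u>0),\qquad E\xi=O(\epsilon),\qquad E\eta=O(\epsilon). \tag{3.12}$$

If $b=0$, then $\zeta=\xi=\eta=0$. So let $b\ge1$, and measure positions from the left end of $I^\circ$. Represent the rods by independent uniform points $v_1,\dots,v_b$ in $[0,\ell-b]$, and put $N(v)=\#\{j:v_j<v\}$. The left ends of the rods are $v_i+N(v_i)$, and the vacant points are of the form $v+N(v)$. At such a point,

$$Y-\bar Y_I=(1-\rho)\Big(N(v)-\frac{bv}{\ell-b}\Big).$$

The function $Y-\bar Y_I$ is monotone on each rod, and $(1-\rho)^2b\le\epsilon m$. So the first claim in (3.12) follows from (1.3).

For the means we use two bounds.

(a) *A fixed point of $I^\circ$ is covered with probability at most $\rho/(1-\rho)$.* Given the other points, the map $v_i\mapsto v_i+N(v_i)$ does not decrease distances. So it falls in a given unit interval with probability at most $1/(\ell-b)$. Now sum over $i$.

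(b) *An interval $Q\subset I^\circ$ of length at most $1/2$ has expected vacant length at most $(1-\rho)/\rho$.* With an additional uniform point $v_0$, this expectation is $(\ell-b)P(v_0+N(v_0)\in Q)$. The $b+1$ numbers $v_i+\#\{0\le j\le b:v_j<v_i\}$ are exchangeable and at least 1 apart. Hence the probability is at most $1/(b+1)$.

By reflection symmetry, $Y-\bar Y_I$ has mean zero at the center of $I^\circ$. Let $Q$ be the interval between this center and $c$, so $|Q|\le1/2$. The increment of $Y-\bar Y_I$ over $Q$ equals

$$(\text{covered length of }Q)-\rho|Q|=(1-\rho)|Q|-(\text{vacant length of }Q).$$

If $\rho\le2\epsilon$, (a) shows that $E\zeta$, $E|\xi-\zeta|$ and $E|\eta|$ are $O(\epsilon)$. If $1-\rho\le2\epsilon$, the same follows from (b) and the factor $1-\rho$ in $\xi-\zeta$ and $\eta$. This proves (3.12).

The left-hand side of (3.8) vanishes unless $|z_0|\ge\epsilon^{1/4}\sqrt m-2$. For such $z_0$, (3.12) and $|\xi-\zeta|\le1/2$ bound it by

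$$2\exp\Big\{-\frac{z_0^2}{\epsilon m}\Big\}\le2\exp\Big\{-\frac{z_0^2}{2\tau^2}-\frac1{3\sqrt\epsilon}\Big\}.$$

This gives (3.8). Likewise $P(A^c)\le2\exp(-\epsilon^{-1/2})$, so $\bar\xi=E(\xi\mid A)$ and $\bar\eta=E(\eta\mid A)$ are $O(\epsilon)$.

On $A$, given $Y(c)$, let $W$ have density

$$1+\kappa\tau^{-1}(\xi-\bar\xi)\operatorname{sgn}z_0+\kappa(\eta-\bar\eta)\operatorname{sgn}z_1$$

with respect to $\Gamma_{m,\tau}$. This is at least $1-\kappa/2-O(\epsilon^{1/4})>0$. We have $E'W=(\xi-\bar\xi,\eta-\bar\eta,0,0)=V+O(\epsilon)$ and $P(A,W\in\cdot\,)=P(A)\Gamma_{m,\tau}$. So (3.7) holds. □

## 4. The martingale coupling

THEOREM 4.1. *There is an absolute constant $C_*$ with the following property. For every $n\ge1$ one can construct independent uniform $(0,1)$ variables $U_1,\dots,U_n$ and a Brownian bridge $B$ on one probability space so that, almost surely,*

$$\big|\beta_n(s)-E(B(s)\mid U_1,\dots,U_n)\big|\le C_*\min\{n^{-1/2},\,n^{1/2}s(1-s)\}\qquad\text{for all }s\in[0,1]. \tag{4.1}$$

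PROOF. Let $\mathcal U$ be the $\sigma$-field of the sample. Enlarge $m_0$ so that $\log m_0\ge864$. If $L<m_0$, take $B$ independent of the sample and use $|\beta_n(s)|\le3\sqrt n\min(s,1-s)$.

Otherwise, put $L_j=2^{-j}L$ and choose $N$ with $L_N<m_0\le L_{N-1}$. The intervals $[kL_j,(k+1)L_j)$, $0\le k<2^j$, form generation $j$. Let $\mathcal D$ be the set of intervals of generations $0,\dots,N-1$.

*Step 1: Independent Gaussian vectors.* Generate $G_I$, $I\in\mathcal D$, by Proposition 3.2, with independent auxiliary randomness for different $I$. Let $\mathcal F_j$ be generated by the values $Y(kL_j)$, $0\le k\le2^j$.

The vectors of generations below $j$ depend on the sample only through $\mathcal F_j$. Conditioning on them in addition to $\mathcal F_j$ therefore does not change the law of the sample. By (M), under this conditioning the vectors of generation $j$ are independent, each with the fixed law $\Gamma_{L_j,\tau_{L_j}}$. By induction, all the $G_I$ are independent and Gaussian. By (3.4),

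$$|E(G_I\mid\mathcal U)-V_I|\le C|I|^{-1/100}. \tag{4.2}$$

*Step 2: The conditional mean.* For a function $f$ on $[0,L)$, let $\Pi f$ be the polygonal function that vanishes at 0 and $L$ and equals $f$ at the points $kL_N$, $0<k<2^N$. The map $\Pi$ is linear and does not increase the uniform norm. Define the centered Gaussian process

$$X=\sum_{I\in\mathcal D}\sum_{i=0}^3G_{I,i}\,\Pi e_{I,i}.$$

The sum of (3.3) over $\mathcal D$ telescopes to $\sum_JM_J1_J-M_{[0,L)}$, where $J$ runs over generation $N$. By (3.2), this function is within 2 of $Y(r)-r/3$ at the points $kL_N$. The function $Y(r)-r/3$ is 1-Lipschitz and vanishes at 0 and $L$. Each point lies in only one interval of each generation, so (4.2) yields

$$\big|Y(r)-r/3-E(X(r)\mid\mathcal U)\big|\le2+m_0+C\sum_{j<N}L_j^{-1/100}\le C.$$

On the first and last intervals of generation $N$, the function $E(X\mid\mathcal U)$ is affine and vanishes at the outer endpoint. The bound therefore improves to

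$$\big|Y(r)-r/3-E(X(r)\mid\mathcal U)\big|\le C\min\{1,r,L-r\}. \tag{4.3}$$

*Step 3: The covariance.* Expand $\Pi f=\sum_{J\in\mathcal D}c_J(f)\Lambda_J$. Here $c_J(f)$ is the value of $\Pi f$ at the midpoint of $J$ minus the average of its values at the endpoints. Call these three points the *nodes* of $J$. Note that $\Pi e_{I,0}=\Lambda_I$.

For $i=1,2,3$, the function $e_{I,i}$, extended by zero to the line, has a single jump. It lies at the midpoint, the left endpoint and the right endpoint of $I$, respectively; call it $z(I,i)$. We have $|c_J(e_{I,i})|\le2$, and

$$c_J(e_{I,i})=0\quad\text{unless }z(I,i)\text{ is a node of }J.$$

Indeed, suppose that $z(I,i)$ is not a node of $J$. If $|J|<|I|$, then $\Pi e_{I,i}$ is affine on the closure of $J$. If $|J|\ge|I|$, it vanishes at all three nodes.

A given point is a node of at most two intervals in each generation, and $\sum_{j<N}\log^{-2}L_j\le4$. By the Cauchy–Schwarz inequality, for real numbers $u_J$ and $i\ge1$,

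$$\Big(\sum_Ju_Jc_J(e_{I,i})\Big)^2\le32\sum_{J:\ z(I,i)\text{ is a node of }J}u_J^2\log^2|J|.$$

For a given point $z$, the variances of those $G_{I,i}$, $i\ge1$, with $z(I,i)=z$ sum to at most $1+2\cdot4=9$. Each $J$ has three nodes, and $32\cdot9\cdot3=864$. Hence

$$\operatorname{Var}\sum_Ju_Jc_J(X)\le\sum_Ju_J^2\Big(\frac{|J|}{27}-\log^3|J|+864\log^2|J|\Big)\le\sum_Ju_J^2\,\frac{|J|}{27}.$$

We can therefore add an independent centered Gaussian vector to $(c_J(X))_{J\in\mathcal D}$ and obtain independent variables $\tilde c_J\sim N(0,|J|/27)$. For the dyadic intervals outside $\mathcal D$, take further independent variables $\tilde c_J\sim N(0,|J|/27)$. All the added variables are chosen independent of the sample and of the $G_I$. Put

$$B(s)=\frac3{2\sqrt n}\sum_J\tilde c_J\Lambda_J(Ls).$$

The coefficient belonging to $J$ has variance $|J|/(4L)$, so this is Lévy's series for a standard Brownian bridge. Moreover,

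$$E(B(s)\mid\mathcal U)=\frac3{2\sqrt n}E(X(Ls)\mid\mathcal U).$$

Now (4.1) follows from (3.1) and (4.3). □

## 5. Proofs of Propositions 2.1–2.4

PROOF OF PROPOSITION 2.1. Take $x=E(B\mid\mathcal U)$ in Theorem 4.1 and apply Proposition 3.1. For (2.1), take $K=\{T\le y\}$, which is closed and convex by Condition 2. On the event $x\in K$, Condition 3 gives $T(\beta_n)\le y+C_*\delta_n$. □

The next two proofs use the inverse time change

$$t(s)=s-\frac{\beta_n(s)}{3\sqrt n}. \tag{5.1}$$

It is continuous, piecewise linear and nondecreasing, and it is constant on the gaps in the range of $H_n$. Outside the gaps, $\beta_n(s)=\alpha_n(t(s))$. On a gap, $\beta_n(s)$ lies between $\alpha_n(t(s)-)$ and $\alpha_n(t(s))$.

PROOF OF PROPOSITION 2.2. For every continuous $f$, (5.1) and $\beta_n(0)=\beta_n(1)$ give

$$\int_0^1f(\alpha_n(t))\,dt=\int_0^1f(\beta_n(s))\Big(1-\frac{\beta_n'(s)}{3\sqrt n}\Big)ds=\int_0^1f(\beta_n(s))\,ds.$$

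Thus $T(\alpha_n)=T(\beta_n)$. By (2.1) with $w=1$,

$$P(T(\alpha_n)>y)\le eP(T(B)>y-C_*/\sqrt n). \tag{5.2}$$

It remains to remove the shift. The supremum defining $\sigma$ is attained at some $h$, by compactness, and $\sigma\le1/2$. By the Hahn–Banach theorem, there is a continuous linear functional below $T$ that equals $\sigma$ at $h$. Its value at $B$ has variance at least $\sigma^2$. With $\Phi$ the standard normal distribution function, it follows that

$$P(T(B)>y)\ge1-\Phi(y/\sigma),\qquad y\ge0. \tag{5.3}$$

Applied at $2+C_*$, this proves (2.2) for all $y\le2+C_*$. For $y\ge\sqrt n$, the left-hand side of (2.2) is zero.

Since $T$ is convex, Ehrhard's (1983) inequality shows that $Q(y)=\Phi^{-1}(P(T(B)\le y))$ is concave. We have $Q(1)\ge0$, because $P(\|B\|>1)\le2e^{-2}<1/2$. By (5.3), $Q(y)\le y/\sigma$. For almost every $y\ge2$, therefore,

$$Q'(y)\le\frac{Q(y)-Q(1)}{y-1}\le\frac2\sigma.$$

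The standard normal hazard rate at $u\ge0$ is at most $1+u$. Hence

$$-\frac d{dy}\log P(T(B)>y)\le\Big(1+\frac y\sigma\Big)\frac2\sigma\le\frac{4y}{\sigma^2}.$$

For $2+C_*\le y\le\sqrt n$, integration gives

$$P(T(B)>y-C_*/\sqrt n)\le e^{4C_*/\sigma^2}P(T(B)>y).$$

Together with (5.2), this proves (2.2).

Finally, normalize a rearrangement-invariant norm by $T(1)=1$. Then $\int|x|\le T(x)\le\|x\|$ [Bennett and Sharpley (1988), Chapter 2]. The choice $h(s)=\min(s,1-s)$ gives $\sigma\ge1/4$, and (1.6) follows. □

PROOF OF PROPOSITION 2.3. The bound (2.3) follows from (2.1), (1.1) and $\delta_n\to0$.

Now let $y_n=o(\sqrt n)$ and $a'>a$. Choose $h\in\mathcal C$ with $T(h)>1$ and $\int h'^2<a'$. By lower semicontinuity, $T>1$ on the closed ball of some radius $3\delta>0$ about $h$. The Cameron–Martin formula and symmetry give

$$P(\|B-y_nh\|\le\delta y_n)\ge e^{-a'y_n^2/2}P(\|B\|\le\delta y_n).$$

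So by (1.2), for large $n$,

$$P(\|\alpha_n-y_nh\|\le2\delta y_n)\ge\tfrac12e^{-a'y_n^2/2}-Ce^{-\delta y_n\sqrt n/C}\ge\tfrac14e^{-a'y_n^2/2}.$$

On this event, (5.1) gives $|t(s)-s|\le(\|h\|+2\delta)y_n/\sqrt n\to0$. Since $h$ is uniformly continuous, $\|\beta_n/y_n-h\|\le3\delta$ for large $n$, and so $T(\beta_n)>y_n$. Letting $a'\downarrow a$ completes the proof. □

PROOF OF PROPOSITION 2.4. (i) We have $Y(1)=(1-2nU_{(1)})_+$, and $2nU_{(1)}$ converges in law to an exponential variable with mean 2. Thus $EY(1)\to2e^{-1/2}-1$, and (3.1) gives the stated limit. On the other hand, every conditional expectation of $B(1/(3n))$ has mean zero.

(ii) Put $t=s-\lambda x$, with $x>0$ small. The event $F_n(t)\ge t+x$ implies $\beta_n^\lambda(s)\ge x\sqrt n$. This is clear for $\lambda=0$. For $\lambda>0$, the event gives $(1-\lambda)t+\lambda F_n(t)\ge s$. The inverse time change at $s$, which equals $s-\lambda\beta_n^\lambda(s)/\sqrt n$, is then at most $t$, as required.

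By Cramér's theorem, $-n^{-1}\log P(F_n(t)\ge t+x)$ converges to

$$(t+x)\log\frac{t+x}t+(1-t-x)\log\frac{1-t-x}{1-t}=\frac{x^2}{2s(1-s)}+\frac{(3\lambda-1)(1-2s)}{6s^2(1-s)^2}x^3+O(x^4).$$

If $\lambda\ne1/3$, choose $s$ so that the cubic coefficient is negative, and then take $x$ small. □
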